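# A square-root law for the number of slack evaluations in approximate constraint-reduced linear optimization

Claude

*Autonomous unpublished manuscript*

A constraint-reduced method for a linear program with $m$ variables and $n\gg m$ inequalities does its linear algebra on a small working set, yet it evaluates all $n$ slacks at every iteration. We ask how many such evaluations are needed. Suppose that the constraint normals have Euclidean norm at most one and that a solution lies within distance $R$ of a given, possibly infeasible, point. With $\kappa=R/\varepsilon$, the best bound known to us for bringing every violation below $\varepsilon$ is of order $\kappa^{2/3}$.

We give a randomized working-set method that needs only $\sqrt\kappa$ slack evaluations and inspects only $\kappa^{5/2}$ constraints, both up to logarithmic factors. We also prove that every randomized method needs $\Omega(\sqrt\kappa)$ evaluations if $m\ge\kappa^2\ln n$ and it inspects at most about $n/m^{10}$ constraints. In that regime, $N$ evaluations made in $T$ batches suffice if and only if $NT^3\gtrsim\kappa^2$, again up to logarithmic factors. The upper bound extends to smooth convex constraints. For Chebyshev approximation within a factor of two, it gives $m^{1/4}$ evaluations, up to logarithmic factors, in place of the known $m^{1/3}$. This exponent is optimal under the same limit on inspected constraints.

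**Keywords:** constraint reduction; infeasible initial points; linear programming; many constraints; oracle complexity; Chebyshev approximation

**AMS Subject Classification:** 90C05; 90C06; 90C60; 68W20; 65K05

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have columns $a^1,\dots,a^n$, with $n\gg m$. We are concerned with the linear program

$$\max\ b^{\mathrm T}y\quad\text{s.t. } A^{\mathrm T}y\le c. \tag{D}$$

Constraint-reduced interior-point methods [22,24] compute their search directions from a small working set of columns. He and Tits [12] used an exact penalty function to free these methods from the need for a feasible initial point. The constraints outside the working set still have to be watched, however. At each iteration the whole slack vector $c-A^{\mathrm T}y$ is updated, in order to select the stepsize and the next working set. For $n$ large enough, or when each slack comes from a separate simulation, this is the dominant cost. The limit of what such methods can save is therefore set by the number of slack evaluations that they cannot avoid.

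Assume that $\|a^i\|\le1$ for all $i$ and that a solution lies within distance $R$ of the initial point. Let $\varepsilon$ be the tolerated violation and put $\kappa:=R/\varepsilon$. The relaxation method [1] uses $O(\kappa^2)$ slack evaluations, and smoothing [20] uses $\tilde O(\kappa)$. Carmon, Jambulapati, Jin and Sidford [4] reached $\tilde O(\kappa^{2/3})$ with a method that otherwise touches only a small sample of constraints; see [11] for a recent comparison. They showed that this rate is optimal for general convex constraints.

For linear constraints accessed only through products with $A$ and $A^{\mathrm T}$, the deterministic complexity is again $\tilde\Theta(\kappa^{2/3})$ [15,16]. The state of this question for matrix games is reviewed in [10]. For Chebyshev approximation with relative error $\varepsilon$, the corresponding bound is $\tilde O(m^{1/3}\varepsilon^{-2/3})$ weighted least-squares solves [14]. By sampling [8], each solve can be carried out with a polylogarithmic number of products.

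We show that, for methods that may inspect a working set, the right exponent is $1/2$.

* A randomized method solves (D) to tolerance $\varepsilon$, from any initial point, with $\tilde O(\sqrt\kappa)$ slack evaluations while inspecting $\tilde O(\kappa^{5/2})$ columns (Theorem 3.4 and Corollary 3.5). It needs neither strict feasibility, nondegeneracy nor a penalty parameter. It extends to smooth convex constraints (Theorem 3.6).
* Chebyshev approximation with relative error $\varepsilon$ takes $\tilde O(m^{1/4}\varepsilon^{-1/2})$ evaluations, whatever the conditioning of $A$ (Theorem 4.2).
* When $m$ and $n$ are polynomially large and at most about $n/m^{10}$ columns are inspected, the orders $\sqrt\kappa$ and $m^{1/4}$ are optimal up to logarithmic factors. So is the trade-off that the method achieves between evaluations and batches of evaluations (Theorem 5.2 and Corollary 5.3).

These results count accesses to $A$, in exact arithmetic. They set no running-time record for explicitly stored matrices, which can be preprocessed in other ways [3,5]. The method is not an interior-point method, and we do not improve on the $\tilde O(\sqrt m)$ iterations per digit of [17] for general linear programs at high accuracy.

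Several ingredients are borrowed. Doubling the weights of violated constraints is due to Clarkson [7], and the separate treatment of badly violated ones is a form of the width reduction of [6]. Random projection of problems with a margin goes back to [2], and sketches are used to follow slacks between exact evaluations in [3,5]. Lemma 3.2 comes from the analysis of exponential shifts in [18]. The hard instances are built on chains in the manner of [19], and truncated likelihood ratios were applied to adaptive matrix–vector products in [21].

Section 2 sets up the framework and shows that deterministic methods cannot beat the exponent $2/3$. The randomized method is stated and analysed in Section 3 and applied to Chebyshev approximation in Section 4. Section 5 contains the matching lower bound, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, $e_i$ is the $i$th coordinate vector and $\mathbf n:=\{1,\dots,n\}$. Superscripts denote components, and $A^Q$ consists of the columns indexed by $Q$. The orthogonal projector onto a subspace $U$ is $P_U$. We write

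$$r(y):=A^{\mathrm T}y-c,\qquad \mathcal F:=\{y: r(y)\le0\}.$$

The symbol $\tilde O$ hides factors polylogarithmic in the problem parameters and in the inverse of the failure probability.

## 2. A framework for constraint-reduced methods

A *method* is given $b$ and $c$. It may use random numbers and compute freely, but it learns about $A$ only through the following two operations.

*Slack evaluation.* The method names $y\in\mathbb R^m$ and receives $r(y)\in\mathbb R^n$. A *sweep* is a batch of slack evaluations whose points are all named before any result is returned.

*Column request.* At any time, the method names $i\in\mathbf n$ and receives $a^i$. In the lower bounds we are more generous, and let a request return $Ax$ for any chosen $x\in\mathbb R^n$.

A method has *budget* $(T,N,q)$, with $1\le T\le N$, if it never uses more than $T$ sweeps, $N$ slack evaluations in total and $q$ column requests. The iterations of [12,22,24], with working sets chosen by smallest slack, fit this framework and use a bounded number of slack evaluations each.

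The basic task is the following.

**Problem F.** Given $y_0\in\mathbb R^m$ and $0<\varepsilon\le R$, and knowing that $\|a^i\|\le1$ for all $i$ and that $\mathcal F$ has a point within distance $R$ of $y_0$, find $y$ with $r(y)\le\varepsilon e$.

Our hard instances consist of two-sided constraints. An evaluation or a request for $[A,\,-A]$ amounts to one for $A$, so we state them in terms of $A$ alone. A standard resisting-oracle argument disposes of deterministic methods.

PROPOSITION 2.1 *Let a deterministic method have budget $(T,N,q)$, and suppose that $m\ge N+T+3$ and $n\ge1+(T+1)(q+1)$. Then there are $A$ and $c$, with $\|a^i\|\le\sqrt2$ for all $i$, such that $r(y_*)=0$ for some unit vector $y_*$, while the output $y$ of the method satisfies $\|r(y)\|_\infty\ge(T+2)^{-3/2}$.*

*Proof* Let $\gamma:=(T+2)^{-1/2}$ and $c:=\gamma e_1$. Fix a unit vector $v_0$ and disjoint sets $I_1,\dots,I_{T+1}\subseteq\mathbf n\setminus\{1\}$ of size $q+1$. Insert empty sweeps if necessary, and regard the output as sweep $T+1$.

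When the points of sweep $t$ are named, choose a unit vector $v_t$ orthogonal to $v_0,\dots,v_{t-1}$ and to all points named so far. Also choose $z_t$, supported on $I_t$ and with $\|z_t\|_\infty=1$, orthogonal to all vectors $x$ requested so far. Until the next sweep is named, answer according to

$$A_t:=v_0e_1^{\mathrm T}+\sum_{s=1}^t(v_{s-1}-v_s)z_s^{\mathrm T}.$$

Before the first sweep, use $A_0$. By orthogonality, all answers agree with $A:=A_{T+1}$.

The unit vector $y_*:=\gamma\sum_{t=0}^{T+1}v_t$ satisfies $r(y_*)=0$. The output satisfies $v_{T+1}^{\mathrm T}y=0$, and each $v_{t-1}-v_t$ is, up to sign, a column of $A$ with zero right-hand side. Summing along the chain gives $\gamma\le(T+2)\|r(y)\|_\infty$. ■

In these dimensions, therefore, a deterministic method for Problem F needs $\Omega(\kappa^{2/3})$ sweeps.

## 3. A randomized infeasible constraint-reduced method

### 3.1 *Basic ideas and algorithm statement*

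After a translation and a scaling, we may take $y_0=0$, $R=1$ and $\varepsilon=1/\kappa$. To accommodate objectives, we also require $y$ to lie in a known closed convex set $C$. For $Q\subseteq\mathbf n$, let $y(Q)$ be the point of least norm in

$$C\cap\{y:(A^Q)^{\mathrm T}y\le c^Q\}.$$

The method enlarges $Q$ one index at a time. Along the way it *accepts* $p$ of the points $y(Q)$, and it returns their mean.

A point is accepted only after passing two tests, neither of which needs its exact slack vector. The first test, by sampling, ensures that the violated constraints carry little weight. As weights of violated constraints are doubled at each acceptance, no constraint is then violated at more than logarithmically many accepted points. The second test ensures that no violation is much larger than $p\varepsilon$. The mean is then nearly feasible.

The second test needs the slacks only to accuracy about $p\varepsilon$. They are estimated from the exact slacks at a nearby *anchor* $\bar y$ and from $k$ evaluations in random directions, made once at the start. Fewer than $p$ anchors suffice to keep $\|y-\bar y\|\le p^{-1/2}$, so the estimation error is about $(kp)^{-1/2}$. This leads to $kp^3\approx\kappa^2$, and the total $k+p$ is least when $k\approx p\approx\sqrt\kappa$.

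The same random directions are used throughout, so the iterates must not come to depend on them. For this reason, the estimates serve only to shortlist constraints, and the choice among those is made with exact values. Random shifts keep the shortlist small.

**Iteration IrS** (infeasible, reduced, sketched)

*Parameters:* an integer $p\ge1$ and $\delta\in(0,1)$, together with

$$J:=\lceil4\kappa^2\rceil+p+1,\quad \Lambda:=\ln\frac{7nJ}{\delta},\quad \sigma:=\frac{p\varepsilon}{8\Lambda^2},\quad k:=\Big\lceil8\Lambda\max\Big\{1,\frac1{\sigma^2p}\Big\}\Big\rceil. \tag{1}$$

*Data:* a working set $Q$, initially empty; weights $d\in\mathbb R^n$, initially $e$; an anchor $\bar y$, initially $0$, and $r(\bar y)$; a fixed matrix $W\in\mathbb R^{m\times k}$ with independent $\mathcal N(0,1)$ entries, and $B:=A^{\mathrm T}W$.

*Step 1: Reduced problem.* Compute $y:=y(Q)$. If it does not exist or $\|y\|>1$, stop and return $Q$.

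*Step 2: Sampling test.* Draw $\lceil p\Lambda\rceil$ independent indices with probabilities proportional to $d$, and request their columns. If one of them has $r^i(y)>\varepsilon/2$, add it to $Q$ and end the iteration.

*Step 3: Anchor.* If $\|y\|^2>\|\bar y\|^2+1/p$, set $\bar y:=y$ and evaluate $r(\bar y)$.

*Step 4: Sketch test.*

(i) Set $\hat r:=r(\bar y)+k^{-1}BW^{\mathrm T}(y-\bar y)$. Draw independent exponential variables $\xi^i$, $i\in\mathbf n$, with mean $\sigma$.

(ii) Request the columns for which $\hat r^i+\xi^i\ge\max_l(\hat r^l+\xi^l)-2\sigma$. Among them, let $j$ maximize $r^i(y)+\xi^i$.

(iii) If $r^j(y)>\varepsilon/2+\sigma$, add $j$ to $Q$ and end the iteration.

*Step 5: Acceptance.* Accept $y$, evaluate $r(y)$, and double $d^i$ for every $i$ with $r^i(y)>\varepsilon/2$. If $p$ points have been accepted, stop and return their mean.

A set $Q$ returned in Step 1 certifies that $C\cap\mathcal F$ does not meet the unit ball.

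### 3.2 *Computational issues*

The matrix $B$ and the slacks at the initial point come from a single sweep of $k+1$ evaluations. When $C$ is polyhedral, Step 1 is a convex quadratic program that involves at most $4\kappa^2+1$ columns of $A$ (Lemma 3.1). The slacks at the returned mean are the mean of slack vectors already evaluated, so the method can check its own answer.

Step 4 costs $O((n+m)k)$ operations, apart from the work on the shortlist. By Lemma 3.1, it is executed at most $p+1+\sigma^{-2}$ times. For $p\approx\sqrt\kappa$ this adds up to $\tilde O((n+m)\kappa^{3/2})$. When $m\ge\kappa^{3/2}$, that is no more than the cost of one dense slack evaluation, up to logarithmic factors.

### 3.3 *Convergence analysis*

We begin with the bounds that hold on every run.

LEMMA 3.1 *At most $4\kappa^2+1$ indices are added to $Q$, and at most $\sigma^{-2}+1$ of them in Step 4. At most $J$ iterations reach Step 2. In Step 4, $\|y-\bar y\|\le p^{-1/2}$. The method uses at most $2p$ sweeps and $2p+k$ slack evaluations.*

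*Proof* If $Q\subseteq Q'$, then $y(Q)$ is the least-norm point of a convex set containing $y(Q')$. Hence

$$\|y(Q')-y(Q)\|^2\le\|y(Q')\|^2-\|y(Q)\|^2. \tag{2}$$

Since $\|a^i\|\le1$, adding a constraint violated by more than $\beta$ either stops the method or moves $y$ by more than $\beta$. In the latter case $\|y\|^2$ increases by more than $\beta^2$. As $\|y\|\le1$ until the method stops, the first two claims follow. Every iteration that reaches Step 2 ends with an addition or an acceptance, which gives the bound $J$.

The bound on $\|y-\bar y\|$ follows from (2) and Step 3, and it is immediate for the initial anchor. The anchor moves at most $p-1$ times. Adding the initial sweep and the $p$ acceptances gives the last claim. ■

The next lemma controls the shortlist.

LEMMA 3.2 *Let $r\in\mathbb R^n$ be fixed and let $\xi$ be as in Step 4. Let $Z$ be the number of indices with $r^i+\xi^i\ge\max_l(r^l+\xi^l)-4\sigma$. Then $\Pr(Z>\ell)\le\exp(-\ell/55)$ for every integer $\ell\ge1$.*

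*Proof* We may assume $\ell<n$. Condition on the indices of the $\ell$ largest values of $r^i+\xi^i$, and on the next largest value $u$. By lack of memory, those $\ell$ values are independent, and each equals $\max\{u,r^i\}$ plus an exponential variable with mean $\sigma$. If $Z>\ell$, all of them are at most $u+4\sigma$. This has probability at most $(1-\exp(-4))^\ell\le\exp(-\ell/55)$. ■

We also use the following standard bound. For fixed $a,u\in\mathbb R^m$ and $0<t\le1$,

$$\Pr\big(|k^{-1}a^{\mathrm T}WW^{\mathrm T}u-a^{\mathrm T}u|>t\|a\|\|u\|\big)\le4\exp(-kt^2/8). \tag{3}$$

It follows by polarization from $\Pr(|\chi^2_k/k-1|>t)\le2\exp(-kt^2/8)$; see [23, Chapter 2].

LEMMA 3.3 *With probability at least $1-\delta$, all of the following hold.*

(i) *Each execution of Step 4 requests at most $\lceil55\Lambda\rceil$ columns.*

(ii) *Every accepted point satisfies $r(y)\le(\varepsilon/2+2\sigma\Lambda)e$.*

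(iii) *For each $i$, at most $2\Lambda$ accepted points have $r^i(y)>\varepsilon/2$.*

*Proof* Define the *ideal run* to use the same samples and shifts as the actual run, but with $j$ in Step 4 maximizing $r^i(y)+\xi^i$ over all of $\mathbf n$. The ideal run is independent of $W$, and Lemma 3.1 applies to it. Consider the following bad events at one of its iterations.

(a) The vector $\hat r$, formed from the ideal $y$ and $\bar y$, has $\|\hat r-r(y)\|_\infty>\sigma$. Applying (3) with $t=\min\{1,\sigma\sqrt p\}$ shows that this has probability at most $4n\exp(-\Lambda)$.

(b) Some $\xi^i$ exceeds $\sigma\Lambda$. This has probability at most $n\exp(-\Lambda)$.

(c) The count $Z$ of Lemma 3.2, for $r=r(y)$, exceeds $\lceil55\Lambda\rceil$. This has probability at most $\exp(-\Lambda)$.

(d) The indices with $r^i(y)>\varepsilon/2$ carry more than a fraction $1/p$ of the total weight, and Step 2 misses them all. This has probability at most $\exp(-\Lambda)$.

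With probability at least $1-7nJ\exp(-\Lambda)=1-\delta$, no bad event ever occurs. Assume that this is the case.

Since (a) does not occur, the global maximizer of $r^i(y)+\xi^i$ is always on the shortlist. By induction, the actual run coincides with the ideal run. Moreover, every shortlisted index has $r^i(y)+\xi^i$ within $4\sigma$ of the maximum. Since (c) does not occur, this proves (i).

At an accepted point, since (b) does not occur,

$$r^i(y)\le r^j(y)+\xi^j\le\varepsilon/2+\sigma+\sigma\Lambda\quad\forall i,$$

which proves (ii).

Since (d) does not occur, each acceptance multiplies the total weight by at most $1+1/p$. The total weight therefore stays below $3n$. No weight is doubled more than $\log_2(3n)\le2\Lambda$ times, which proves (iii). ■

THEOREM 3.4 *Suppose that $\|a^i\|\le1$ for all $i$ and that $\kappa\ge1$. For every $p\ge1$, Iteration IrS stops after at most $2p$ sweeps and*

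$$2p+8\Lambda+1+512\,\Lambda^5\kappa^2/p^3$$

*slack evaluations. With probability at least $1-\delta$, it makes $O((\kappa^2+p)p\Lambda)$ column requests and returns one of the following: a point $y\in C$ with $\|y-y_0\|\le R$ and $r(y)\le\varepsilon e$, or a working set certifying that $C\cap\mathcal F$ has no point within distance $R$ of $y_0$.*

*In particular, Problem F is solved with probability at least $1-\delta$ using $O(\sqrt\kappa\,\ln^{5/4}(2n\kappa/\delta))$ slack evaluations and $\tilde O(\kappa^{5/2})$ column requests.*

*Proof* The counts follow from (1), Lemma 3.1 and Lemma 3.3(i). The mean $y$ of the accepted points lies in $C$ and in the unit ball. By Lemma 3.3(ii) and (iii),

$$r^i(y)\le\frac\varepsilon2+\frac{2\Lambda\cdot2\sigma\Lambda}{p}=\varepsilon\quad\forall i.$$

For the last claim, take $C=\mathbb R^m$ and $p=\lceil\sqrt\kappa\,\ln^{5/4}(2n\kappa/\delta)\rceil$. Then $\Lambda=O(\ln(2n\kappa/\delta))$. ■

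Bisection handles the objective of (D), and restarts give linear convergence under an error bound.

COROLLARY 3.5 *Suppose that $\|a^i\|\le1$ for all $i$. Each of the following holds with probability at least $1-\delta$.*

(i) *Let $\|b\|\le1$, and let (D) have an optimal solution $y_*$ with $\|y_*-y_0\|\le R$. Then a point with $r(y)\le\varepsilon e$ and $b^{\mathrm T}y\ge b^{\mathrm T}y_*-\varepsilon$ is found with $\tilde O(\sqrt\kappa)$ slack evaluations and $\tilde O(\kappa^{5/2})$ column requests.*

(ii) *Let $\mathcal F\ne\emptyset$, and let a Hoffman constant [13] be known, that is, a number $H\ge1$ with $\operatorname{dist}(y,\mathcal F)\le H\max_ir^i(y)$ for all $y\notin\mathcal F$. Then the largest violation is reduced by a factor $2^\ell$ with $\tilde O(\ell\sqrt H)$ slack evaluations and $\tilde O(\ell H^{5/2})$ column requests.*

*Proof* For (i), apply Theorem 3.4 with $C=\{y:b^{\mathrm T}y\ge\beta\}$. A certificate shows that $b^{\mathrm T}y_*<\beta$. Otherwise we obtain a point with $r(y)\le\varepsilon e$ and $b^{\mathrm T}y\ge\beta$, as must happen for $\beta=b^{\mathrm T}y_0-R$. Now bisect the interval $[b^{\mathrm T}y_0-R,\,b^{\mathrm T}y_0+R]$ a total of $\lceil\log_2(2\kappa)\rceil$ times.

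For (ii), if the current largest violation is $\omega>0$, solve Problem F from the current point with $R=H\omega$ and $\varepsilon=\omega/2$, and repeat. In both parts, divide $\delta$ equally among the calls. ■

### 3.4 *A nonlinear version*

Let the constraints now be $f^i(y)\le0$, $i\in\mathbf n$. A slack evaluation returns the vector of values $f(y)$, without gradients. A column request returns the value and gradient of a single $f^i$ at a chosen point. (If all $n$ gradients may be computed, a different rate applies; see [5].)

THEOREM 3.6 *Let each $f^i$ be convex and differentiable. On the ball of radius $2R$ about $y_0$, let $\|\nabla f^i\|\le1$ and let $\nabla f^i$ be $(\lambda/R)$-Lipschitz, where $1\le\lambda\le\kappa^{2/3}$. Suppose that some point of $C$ within distance $R$ of $y_0$ satisfies $f\le0$. Then, with probability at least $1-\delta$, a point of $C$ with $f\le\varepsilon e$ is found with $\tilde O(\kappa^{1/2}\lambda^{1/4})$ slack evaluations and $\tilde O(\kappa^{5/2}\lambda^{1/4})$ column requests.*

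*Proof* Normalize as before. Take $p\ge\ln(8\kappa)$, and put $\tau:=\ln(8\kappa)/p$ and $\nu:=2+\lfloor\log_2p\rfloor$. Increase $\Lambda$ by $\ln\nu$, and redefine $\sigma:=\varepsilon/(16\tau\Lambda^2)$.

Let $z_0:=y(\emptyset)$ and $z_t:=(1-\tau)z_{t-1}+\tau y_t$, where $y_t$ is the $t$th accepted point. While searching for $y_t$, run Iteration IrS with $r$ replaced by

$$r_t(y):=\tau^{-1}\big[f((1-\tau)z_{t-1}+\tau y)-(1-\tau)f(z_{t-1})\big].$$

Whenever $t$ changes, evaluate $r_t(\bar y)$ anew. Adding index $i$ now means adding the linearization of $r_t^i\le0$ at the current $y$.

Each $r_t^i$ is convex, and $r_t\le f$ by convexity of $f$. The added inequalities are therefore valid, and the method does not stop in Step 1. Their normals have norm at most one, so the bounds of Lemma 3.1 on additions and on the anchor still hold.

Suppose that, along the ideal run, $r_t(y)$ can be estimated within $\sigma$ except with probability $4n\nu\exp(-\Lambda)$ per iteration. Then the proof of Lemma 3.3 applies unchanged. Since $f^i(z_0)\le2$,

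$$f^i(z_p)=(1-\tau)^pf^i(z_0)+\sum_{t=1}^p\tau(1-\tau)^{p-t}r^i_t(y_t)\le\frac\varepsilon4+\frac\varepsilon2+4\tau\sigma\Lambda^2=\varepsilon.$$

It remains to construct the estimates. On the unit ball, $\nabla r_t^i$ is within $2\tau\lambda$ of $\nabla f^i(z_{t-1})$. Hence $r^i_t(y)-r^i_t(\bar y)$ differs from $\nabla f^i(z_{t-1})^{\mathrm T}(y-\bar y)$ by at most $2\tau\lambda/\sqrt p$. This is at most $\sigma/3$ provided that

$$p^{5/2}\ge96\,\Lambda^2\ln^2(8\kappa)\,\lambda\kappa. \tag{4}$$

For $s\ge1$, let $h_s$ be the largest power of two dividing $s$. Define

$$\Delta^i_0:=\nabla f^i(z_0),\qquad\Delta^i_s:=\nabla f^i(z_s)-\nabla f^i(z_{s-h_s}).$$

Each $\nabla f^i(z_t)$ is a sum of at most $\nu$ vectors $\Delta^i_s$ with $s\le t$. Also $\|\Delta_s^i\|\le\beta_s$, where $\beta_0:=1$ and $\beta_s:=2\min\{1,\lambda\tau h_s\}$.

When $z_s$ is formed, sketch the vectors $\Delta_s^i$, $i\in\mathbf n$, along

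$$k_s:=\big\lceil8\Lambda\max\{1,\,9\nu^2\beta_s^2/(\sigma^2p)\}\big\rceil$$

fresh Gaussian directions. By (3), each product $(\Delta^i_s)^{\mathrm T}(y-\bar y)$ is then estimated within $\sigma/(3\nu)$, except with probability $4\exp(-\Lambda)$. The directional derivatives are obtained by forward differences, at the cost of $2k_s$ evaluations. As the gradients are Lipschitz, the increments can be taken so small that the resulting error in any estimate is at most $\sigma/3$. The total error is thus at most $\sigma$.

At most $p/2^\ell$ indices $s\le p$ have $h_s=2^\ell$, so $\sum_s\beta_s^2\le1+16\lambda\tau p$. The total number of evaluations is therefore $\tilde O(p+\lambda\kappa^2/p^3)$. Take $p$ equal to $\kappa^{1/2}\lambda^{1/4}$ times a sufficiently large polylogarithmic factor. Then (4) holds because $\lambda\le\kappa^{2/3}$, and the stated bounds follow. ■

## 4. Constraint-reduced Chebyshev approximation

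Consider the problem

$$\omega_*:=\min_y\|A^{\mathrm T}y-c\|_\infty, \tag{5}$$

with no normalization of $A$. Let $\bar A$ have columns $\bar a^i:=[a^i;c^i]\in\mathbb R^{m+1}$, so that $r(y)=\bar A^{\mathrm T}[y;-1]$. A product with $\bar A^{\mathrm T}$ costs one slack evaluation. For a list $S$ of indices, repetitions allowed, let $M_S:=\bar A^S(\bar A^S)^{\mathrm T}$, and let $M_S^{+/2}$ be the square root of its pseudo-inverse. A first working set, found by uniform sampling as in [8], supplies a good scaling.

LEMMA 4.1 *With probability at least $1-\delta$, using $O(\ln^2(2n/\delta))$ slack evaluations and $|S|=O(m\ln(2n/\delta))$ column requests, one finds $S$ such that every $\bar a^i$ lies in the range of $M_S$ and satisfies $\|M_S^{+/2}\bar a^i\|\le2$.*

*Proof* Let $\phi_S(i):=\min\{\|x\|^2:\bar A^Sx=\bar a^i\}$. It equals $\|M_S^{+/2}\bar a^i\|^2$ if $\bar a^i$ is in the range of $M_S$, and is infinite otherwise. It does not increase as $S$ grows.

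Start with $S$ empty and $I=\mathbf n$. In each round, append to $S$ a sample of $s:=4(m+1)$ independent uniform indices from $I$. One product with a Gaussian vector in the kernel of $M_S$ almost surely reveals which values $\phi_S(i)$ are infinite. By the chi-square bound, $O(\ln(2n/\delta))$ products with vectors $M_S^{+/2}g$, with $g$ Gaussian, estimate all the others with relative error $1/2$. Remove from $I$ the indices with a finite value and an estimate at most $2$. If the estimates are accurate, every index with $\phi_S(i)\le1$ is removed, and every removed index has $\phi_S(i)\le4$.

Among any $s+1$ columns, the leverage scores sum to at most $m+1$, so at most $2(m+1)$ of them exceed $1/2$. A column with leverage score $\ell\le1/2$ is a combination of the other $s$ whose coefficient vector has squared norm $\ell/(1-\ell)\le1$. By exchangeability, a uniform index of $I$ has $\ph'_S(i)$—that is, $\phi_S(i)$ after the sample is appended—greater than $1$ with probability at most $1/2$.

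So, while the estimates are accurate, each round halves the expected size of $I$. After $\lceil\log_2(2n/\delta)\rceil$ rounds, $I$ is empty except with probability $\delta/2$. A further $\delta/2$ covers the estimates. ■

THEOREM 4.2 *For any $A$, $c$ and $\varepsilon\in(0,1]$, with probability at least $1-\delta$, a point with $\|r(y)\|_\infty\le(1+\varepsilon)\omega_*$ is found with $\tilde O(m^{1/4}\varepsilon^{-1/2})$ slack evaluations and $\tilde O(m^{5/4}\varepsilon^{-5/2})$ column requests.*

*Proof* Take $S$ from Lemma 4.1. Use the variable $u=M_S^{1/2}[y;-1]$, which ranges over a known affine set $C$. Then $r^i(y)=(M_S^{+/2}\bar a^i)^{\mathrm T}u$ and

$$\tfrac12\|r(y)\|_\infty\le\|u\|\le\sqrt{|S|}\,\|r(y)\|_\infty. \tag{6}$$

Let $\omega_0$ be the least norm of a point of $C$. By (6), that point has residual at most $2\omega_0$, and $\omega_*\ge\omega_0/\sqrt{|S|}$. If $\omega_0=0$, we are done.

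Otherwise, given $\omega>0$, apply Theorem 3.4 to the constraints $\pm r^i/2\le\omega/2$, written in the variable $u$. Their normals have norm at most one. Use initial point $0$, radius $\omega\sqrt{|S|}$ and tolerance $\varepsilon\omega/6$, so that $\kappa=6\sqrt{|S|}/\varepsilon$. By (6), a certificate shows that $\omega_*>\omega$. A returned point has residual at most $(1+\varepsilon/3)\omega$.

Bisect $[\omega_0/\sqrt{|S|},\,2\omega_0]$ geometrically until the ratio of its ends is at most $1+\varepsilon/3$. The best point found has residual at most $(1+\varepsilon/3)^2\omega_*\le(1+\varepsilon)\omega_*$. ■

## 5. A matching lower bound

The hard instance hides a chain, as in Proposition 2.1, but now each link is a weak signal added to $m$ columns of a Gaussian matrix. A link is strong enough to constrain the solution. It is too weak to be detected until the slacks are evaluated at a point correlated with it, so that each sweep uncovers at most one link.

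### 5.1 *Hiding one column*

LEMMA 5.1 *Let $G\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1)$ entries, and fix $w\in\mathbb R^m$ with $\|w\|^2\le m$. Consider a deterministic procedure that makes a bounded number of adaptive queries $G^{\mathrm T}y$, and at most $q\ge1$ queries $Gx$. Suppose that, whatever the answers, the span $U$ of the queried vectors $y$ satisfies $\|P_Uw\|\le1$. Let $j$ be uniform on $\mathbf n$ and independent of $G$. Then the laws of the transcript on $G$ and on $G+we_j^{\mathrm T}$ are within total variation distance $4\zeta$, where $\zeta:=(mq/n)^{1/6}$.*

*Proof* We may assume $\zeta\le1$. Let $X$ be the span of the queried vectors $x$. For an $m\times n$ matrix $M$, put

$$\Pi M:=P_UM+P_{U^\perp}MP_X.$$

This is an orthogonal projection for the trace inner product. The transcript amounts to the coordinates of the input in an orthonormal basis of the range of $\Pi$, each basis element being determined by the earlier coordinates. Given the past, each new coordinate is standard normal on input $G$, and is shifted by the corresponding coordinate of $M$ on input $G+M$. Hence the transcript on $G+M$ has density

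$$L_M=\exp\big(\langle\Pi M,G\rangle-\tfrac12\|\Pi M\|_F^2\big)$$

with respect to the transcript on $G$. Write $\Pr_0$ and $\mathbb E_0$ for input $G$, and $\Pr_i$ for input $G+M_i$, where $M_i:=we_i^{\mathrm T}$. Then $\mathbb E_0L_M=1$ for every $M$.

Let $E_i$ be the event $m\|P_Xe_i\|^2\le\zeta^2$. On $E_i\cap E_l$,

$$\langle\Pi M_i,\Pi M_l\rangle=\|P_Uw\|^2e_i^{\mathrm T}e_l+\|P_{U^\perp}w\|^2e_i^{\mathrm T}P_Xe_l\le e_i^{\mathrm T}e_l+\zeta^2.$$

Since $L_{M_i}L_{M_l}=L_{M_i+M_l}\exp\langle\Pi M_i,\Pi M_l\rangle$, it follows that

$$\mathbb E_0\big[L_{M_i}L_{M_l}\mathbf 1_{E_i\cap E_l}\big]\le\exp(e_i^{\mathrm T}e_l+\zeta^2). \tag{7}$$

Put $L':=n^{-1}\sum_iL_{M_i}\mathbf 1_{E_i}$. Using (7) and $1/n\le\zeta^2$, we obtain

$$\mathbb E_0(L')^2\le\exp(\zeta^2)\Big(1+\frac{\exp(1)-1}{n}\Big)\le1+7\zeta^2.$$

Next, fix $i$ and halt the procedure just before a query that would violate $E_i$. The halted transcript determines whether $E_i$ holds. By (7), applied to the halted procedure, its likelihood ratio has second moment at most $\exp(2)$. The Cauchy–Schwarz inequality then gives $\Pr_i(E_i^c)\le3\Pr_0(E_i^c)^{1/2}$.

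Since $\sum_i\|P_Xe_i\|^2\le q$, at most $mq/\zeta^2=n\zeta^4$ of the events $E_i$ fail on any run. By concavity of the square root,

$$\mathbb E_0L'=1-\frac1n\sum_i{\Pr}_i(E_i^c)\ge1-3\zeta^2.$$

Thus $\mathbb E_0(1-L')^2\le13\zeta^2$. The density of the mixture over $j$ is at least $L'$, so the total variation distance is at most $\mathbb E_0|1-L'|\le4\zeta$. ■

### 5.2 *The hard instance*

THEOREM 5.2 *Let $q\ge1$ and $1\le T\le N$, and suppose that*

$$m\ge\kappa^2\ln n,\qquad n\ge qm^{10},\qquad NT^3\le(\kappa/1600)^2. \tag{8}$$

*There are a vector $c\in\mathbb R^{n+1}$ and a random matrix $A\in\mathbb R^{m\times(n+1)}$ with the following two properties.*

(i) *With probability at least $0.99$, all columns of $A$ have norm at most $2$, and some $y_*$ with $\|y_*\|\le1$ satisfies $\|r(y_*)\|_\infty\le2/\kappa$.*

(ii) *Every randomized method with budget $(T,N,q)$ outputs a point with $\|r(y)\|_\infty\le4/\kappa$ with probability at most $0.05$.*

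*Proof* Set

$$K:=T+1,\quad\gamma:=\frac1{2\sqrt{K+1}},\quad\theta:=\frac1{10\sqrt N},\quad\alpha:=5\sqrt{N/m},\quad\eta:=\frac2\kappa.$$

Draw independently vectors $v_0,\dots,v_K\sim\mathcal N(0,I/m)$, a matrix $G$ as in Lemma 5.1, and uniform indices $j_{s,l}\in\mathbf n$ for $1\le s\le K$ and $1\le l\le m$. For $0\le t\le K$, let

$$A_t:=\Big[\,v_0,\ \ \frac G{\sqrt m}+\theta\sum_{s=1}^t\sum_{l=1}^m(v_{s-1}-v_s)e_{j_{s,l}}^{\mathrm T}\Big].$$

Take $A:=A_K$. Let $c$ equal $\gamma$ in the position of the column $v_0$, and zero elsewhere.

*Typical instances.* We use the following fact [9]. The singular values of a standard Gaussian $k_1\times k_2$ matrix, $k_1\ge k_2$, lie within $\sqrt{k_2}+t$ of $\sqrt{k_1}$, except with probability $2\exp(-t^2/2)$. Likewise, a standard Gaussian $k_1$-vector has norm above $\sqrt{k_1}+t$ with probability at most $\exp(-t^2/2)$.

By (8), $\kappa\ge1600$ and $T\le\kappa/1600\le\sqrt m/1600$. With probability at least $0.99$, therefore, all of the following hold.

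(a) The indices $j_{s,l}$ are distinct.

(b) The singular values of $V:=[v_0,\dots,v_K]$ lie in $[1/2,3/2]$.

(c) The columns of $G/\sqrt m$ have norm at most $3/2$.

(d) For each $s$, the mean of the columns of $G/\sqrt m$ with indices $j_{s,1},\dots,j_{s,m}$ has norm at most $2/\sqrt m$.

(e) The columns of $G$ whose index is none of the $j_{s,l}$ form a matrix with least singular value at least $\sqrt n/2$.

(f) The least-norm solution $y_*$ of $V^{\mathrm T}y=\gamma e$ satisfies $\|G^{\mathrm T}y_*\|_\infty\le2\sqrt{\ln n}$.

For (f), note that $y_*$ is independent of $G$ and that $\|y_*\|\le1$ under (b). The planted terms vanish at $y_*$, so (f) and (8) give $\|r(y_*)\|_\infty\le\eta$. Together with (a)–(c), this proves (i).

*A good output is correlated with $v_K$.* Assume (a)–(f), and let $\|r(y)\|_\infty\le2\eta$. By (e), $\|y\|\le4\eta\sqrt m$. Averaging the residuals with indices $j_{s,1},\dots,j_{s,m}$ and using (d) gives

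$$\theta\,|(v_{s-1}-v_s)^{\mathrm T}y|\le2\eta+8\eta.$$

Also $v_0^{\mathrm T}y\ge\gamma-2\eta$ and $\alpha\|y\|\le20\sqrt N\eta$. Hence

$$v_K^{\mathrm T}y-\alpha\|y\|\ge\gamma-\big(2+100K\sqrt N+20\sqrt N\big)\eta\ge\frac1{2\sqrt{3T}}-222\,T\sqrt N\,\eta>0, \tag{9}$$

where the last inequality holds because $\eta\sqrt{NT^3}\le1/800$.

*Each sweep uncovers at most one link.* Fix the random numbers of the method. Insert empty sweeps if necessary, and regard the output as sweep $K$. Let $U_t$ be the span of the points named in sweeps $1,\dots,t$, with $U_0=\{0\}$. Define

$$\pi_t:=\Pr\big(\|P_{U_t}v_t\|>\alpha\ \text{ when the method runs on }A_t\big),$$

so that $\pi_0=0$. We claim that, for $0\le t<K$,

$$\pi_{t+1}\le\pi_t+\exp(-6N)+4m\zeta+\exp(-m). \tag{10}$$

Condition on all the vectors $v_s$ and on the indices $j_{s,l}$ with $s\le t$. Put $w:=\theta\sqrt m\,(v_t-v_{t+1})$. Except with probability $\exp(-m)$, we have $\|w\|^2\le m$.

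Consider the procedure that runs the method until it names sweep $t+1$, but aborts before any earlier sweep that would make $\|P_Uw\|>1$. Let $\mathcal B$ be the event that it aborts or that $\|P_{U_{t+1}}v_{t+1}\|>\alpha$.

Pass from $A_t$ to $A_{t+1}$ by adding the $m$ terms of link $t+1$ one at a time, conditioning each time on the positions of those already added. At each step the input is, up to a known shift, scaling and first column, either $G$ or $G+we_j^{\mathrm T}$. By Lemma 5.1, the probabilities of $\mathcal B$ on $A_t$ and on $A_{t+1}$ differ by at most $4m\zeta$.

Now remove the conditioning, and consider the run on $A_t$. Since $2\alpha\theta\sqrt m=1$ and $U_t\subseteq U_{t+1}$, the event $\mathcal B$ implies that

$$\|P_{U_t}v_t\|>\alpha\quad\text{or}\quad\|P_{U_{t+1}}v_{t+1}\|>\alpha.$$

The first alternative has probability $\pi_t$. The run on $A_t$ is independent of $v_{t+1}$, and $\dim U_{t+1}\le2N$. So the second has probability at most $\exp(-(5-\sqrt2)^2N/2)\le\exp(-6N)$. This proves (10).

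Finally, $\zeta\le m^{-3/2}$ by (8), so $4Km\zeta\le8T/\sqrt m\le0.005$. Also $K\exp(-6N)\le0.005$. Summing (10) gives $\pi_K\le0.02$. By (9), a good output on a typical instance implies $\|P_{U_K}v_K\|>\alpha$. The probability of a good output is thus at most $0.03$, which proves (ii). ■

COROLLARY 5.3 *Let $n\ge qm^{10}$. Consider a randomized method with budget $(T,N,q)$ that succeeds with probability at least $1/2$ on every instance in $m$ variables of one of the following problems.*

(i) *Problem F with $2(n+1)$ constraints and $R/\varepsilon=\kappa$, where $m\ge\kappa^2\ln n$. Then $NT^3>(\kappa/1600)^2$, and in particular $N>\sqrt\kappa/40$.*

(ii) *Problem (5) with $n+1$ residuals, to be solved within a factor of two. Then $N>(m/\ln n)^{1/4}/40$.*

*Proof* For (i), apply the method to the system $\pm r(y)/2\le e/\kappa$, with $r$ from Theorem 5.2 and with $y_0=0$, $R=1$ and $\varepsilon=1/\kappa$. With probability at least $0.99$ this is an instance of Problem F, and any solution has $\|r(y)\|_\infty\le4/\kappa$. If the last inequality in (8) held, the method would reach that residual with probability at least $0.49$, contradicting Theorem 5.2(ii). The bound on $N$ follows from $T\le N$.

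For (ii), argue in the same way with $\kappa^2=m/\ln n$, noting that $\omega_*\le2/\kappa$ with probability at least $0.99$. ■

The numbers of column requests in Theorems 3.4 and 4.2 grow only polylogarithmically with $n$. Those theorems and Corollary 5.3 therefore apply simultaneously once $n$ exceeds a fixed power of $m$, and the bounds then match up to logarithmic factors.

## 6. Conclusions

We have measured constraint-reduced methods by the number of times they evaluate the full slack vector. For approximate feasibility with $\kappa=R/\varepsilon$, in polynomially large dimensions and with at most about $n/m^{10}$ column requests, this number is $\sqrt\kappa$ up to logarithmic factors. More precisely, up to such factors, $N$ evaluations in $T$ sweeps suffice exactly when $NT^3\gtrsim\kappa^2$. Deterministic methods need order $\kappa^{2/3}$ sweeps. For Chebyshev approximation within a factor of two, under the same limit on requests, the answer is $m^{1/4}$, again up to logarithmic factors.

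Two questions are not settled here. The lower bound needs $m\ge\kappa^2\ln n$, so it does not determine the number of evaluations per digit for general linear programs at high accuracy. It also charges for whole slack vectors, and a method allowed to evaluate a large part of the slacks at a proportional price might do better.
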